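# The Price of Position Approximation in Direct Optimization of Average Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

ApproxAP, proposed by Qin, Liu and Li, makes average precision (AP) differentiable by replacing document positions with sums of sigmoids. It is known to be accurate when the scores are well separated. We ask what its global maximization achieves when the scores are unrestricted and the relevance judgments follow an arbitrary joint distribution. The answer is governed by the constant

$$\rho^*=\min_{\lambda>1}\frac{\lambda+1}{\lambda-1}\Big(1-\frac{\ln\lambda}{\lambda-1}\Big)\approx0.8961 .$$

For any $\varepsilon,\beta_0>0$, we construct a distribution on which maximizing ApproxAP attains at most a fraction $\rho^*+\varepsilon$ of the optimal AP, for all scaling constants $\alpha>0$ and $\beta\ge\beta_0$. Conversely, for $\beta\ge1$ it attains at least a fraction $\rho^*-O(\beta^{-1/6})$ on every distribution, whatever the number of documents. In the same setting, we show that ApproxNDCG is consistent for every $\alpha$, with a linear regret bound whose constant 2 is optimal.

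## 1 Introduction

This paper concerns the limits of the approximation framework of Qin, Liu and Li [6] for direct optimization of information retrieval (IR) measures. The framework writes a measure in terms of document positions and smooths the positions with a scaling constant $\alpha$. It then smooths comparisons between positions with a second constant $\beta$. Its two instances are ApproxAP and ApproxNDCG.

The framework is justified in [6] in two steps. The surrogate is close to the measure when the scores are well separated (Theorems 3, 5 and 6 there). Maximizing the surrogate is asymptotically optimal if it is close to the measure uniformly over the function class (Theorem 7 there). However, the usual function classes contain functions with nearly equal scores, and training may select them. This leaves three questions.

First, does maximizing the surrogate lead to an optimal ranking?

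Second, if it does not, how much is lost, and can larger $\alpha$ and $\beta$ remove the loss?

Third, is the answer the same for AP and for normalized discounted cumulative gain (NDCG)?

We answer these questions for unrestricted scores, arbitrary distributions of judgments, and global maximization of the expected surrogate. Any loss in this setting is due to the surrogate itself.

- ApproxAP can select a wrong ranking with only three documents, for all $\alpha$ and all $\beta\ge10$. The same example defeats Smooth-AP [3] at every temperature.
- For every $\alpha$ and $\beta$, the fraction of the optimal AP that ApproxAP guarantees is at most $\rho^*\approx0.8961$. It tends to exactly $\rho^*$ as $\beta\to\infty$. This is our main result.
- ApproxNDCG loses nothing, even for small $\alpha$. Its true regret is at most twice its surrogate regret, with no assumption on score gaps.

Section 2 reviews earlier work and Section 3 formulates the problem. Section 4 presents the constructions, Section 5 states the main theorems, and Section 6 concludes. Proofs are in the Appendix.

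## 2 Related Work

### 2.1 IR Measures and Their Approximations

Consider a query with documents $\mathcal X=\{1,\dots,n\}$. A ranking $\pi$ puts document $x$ at position $\pi(x)$. If $S\ne\emptyset$ is the set of relevant documents, the average precision of $\pi$ is

$$\frac1{|S|}\sum_{y\in S}\frac{1+\sum_{x\in S\setminus\{y\}}\mathbf 1\{\pi(x)<\pi(y)\}}{\pi(y)}. \tag{1}$$

Let $\sigma(t)=1/(1+e^{-t})$. Given scores $s\in\mathbb R^n$, the approximate positions of [6] are

$$\hat\pi(x)=1+\sum_{y\ne x}\sigma(\alpha(s_y-s_x)). \tag{2}$$

ApproxAP is the value at $u=\hat\pi$ of

$$\frac1{|S|}\sum_{y\in S}\frac{1+\sum_{x\in S\setminus\{y\}}\sigma(\beta(u_y-u_x))}{u_y}. \tag{3}$$

Smooth-AP [3] is the variant with $\sigma(\alpha(s_x-s_y))$ in the numerator.

NDCG is $\sum_x w_x/\log_2(1+\pi(x))$, where $w_x\ge0$ is the gain of $x$ divided by the ideal discounted gain. ApproxNDCG replaces $\pi$ by $\hat\pi$.

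### 2.2 Consistency of Surrogate Functions

Ravikumar, Tewari and Yang [10] studied which surrogates are consistent for NDCG. Calauzènes, Usunier and Gallinari [5] proved that no loss that is convex in the scores is consistent for AP. Ramaswamy, Agarwal and Tewari [9] obtained a convex consistent surrogate by predicting a matrix of pairwise statistics instead of scores, and we use essentially the same matrix. Struminsky, Lacoste-Julien and Osokin [11] gave quantitative guarantees for a convex but inconsistent surrogate.

ApproxAP is not convex, so the impossibility result of [5] does not apply to it. For non-convex surrogates, Calauzènes and Usunier [4] showed that consistency forces bad local optima whenever regression is inconsistent, as it is for AP.

Closest to our subject, Ustimenko and Prokhorenkova [12] identified a smoothing bias that arises when the model forces scores to be tied, for example through equal features. In our setting the model can produce every ranking, and the surrogate itself prefers near-ties. We know of no earlier determination of the worst-case ratio of ApproxAP.

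## 3 Problem Formulation

### 3.1 Limit Rankings

With unrestricted ranking functions, the problem separates over queries. We therefore fix the documents, let $s$ range over $\mathbb R^n$, and draw the nonempty set $S$ from an arbitrary distribution. This also covers linear ranking functions when the feature vectors are linearly independent.

Let $\mathrm{AP}(\pi)$ and $F_\beta(u)$ be the expectations of (1) and (3), and let $\mathrm{AP}^*=\max_\pi\mathrm{AP}(\pi)$.

The supremum of a surrogate over $s$ need not be attained. We call $\pi$ a **limit ranking** if some sequence of score vectors, each having distinct entries and inducing $\pi$, has expected surrogate values tending to the supremum. The surrogate is *consistent* if, for every distribution, all limit rankings are optimal.

There are finitely many rankings. Hence a limit ranking exists, and every tie-free score vector whose value is close enough to the supremum induces one. The training average of (3) converges almost surely to its expectation, uniformly in $s$. So, for fixed $\alpha$ and $\beta$, a learner that maximizes the training average over tie-free scores with vanishing error eventually outputs only limit rankings.

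### 3.2 From Scores to Positions

Regard rankings as vectors, and let $P_n$ be their convex hull, the permutohedron. By Rado's theorem [7], $u\in P_n$ if and only if

$$\sum_{x\in Y}u_x\ge1+2+\dots+|Y|\quad\text{for all }Y\subseteq\mathcal X, \tag{4}$$

with equality for $Y=\mathcal X$. The first part of the next lemma is classical for the Bradley–Terry model (see [1]).

**Lemma 1.** *For every $\alpha>0$, the vectors $\hat\pi$ form a dense subset of $P_n$, and $s_x>s_y$ implies $\hat\pi(x)\le\hat\pi(y)$. Consequently, for every limit ranking $\pi$ of ApproxAP there is a maximizer $u$ of $F_\beta$ on $P_n$ such that $u_x\le u_y$ whenever $\pi(x)<\pi(y)$.*

The constant $\alpha$ therefore plays no further role for ApproxAP.

### 3.3 Measure Reformulation

Define

$$\Gamma=\mathbb E\,\frac{\mathbf 1_S\mathbf 1_S^\top+\operatorname{diag}(\mathbf 1_S)}{2|S|},\qquad D_x=\sum_y\Gamma_{xy},\qquad F_\infty(u)=\sum_{x,y}\frac{\Gamma_{xy}}{\max(u_x,u_y)} .$$

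The matrix $\Gamma$ is positive semidefinite with nonnegative entries, and $\mathrm{AP}(\pi)=F_\infty(\pi)$. Put $t_{xy}=\beta(u_x-u_y)$ and $T_\beta(\Delta)=\tanh(\beta\Delta/2)$. Then

$$F_\beta(u)=2\sum_{x,y}\frac{\Gamma_{xy}\,\sigma(t_{xy})}{u_x}=\sum_x\frac{D_x}{u_x}-\sum_{x<y}\Gamma_{xy}\,T_\beta(|u_x-u_y|)\Big|\frac1{u_x}-\frac1{u_y}\Big|. \tag{5}$$

Thus $F_\beta$ is nonincreasing in $\beta$. Since $t\sigma(-t)<0.28$ for $t\ge0$, on $P_n$ we have

$$0\le F_\beta(u)-F_\infty(u)\le\frac{0.28}\beta\sum_{x\ne y}\frac{\Gamma_{xy}}{u_xu_y}\le\frac{0.28}{\beta}F_\infty(u). \tag{6}$$

## 4 Constructions

### 4.1 An Example with Three Documents

Suppose the $\ell\ge2$ relevant documents occupy positions $a+1,\dots,a+\ell$, where $a\ge1$. Their AP is the mean of $i/(a+i)$ over $i=1,\dots,\ell$. If their scores are tied, the surrogate instead evaluates this concave function at the mean of $i$, which gives a larger value. The surrogate thus rewards ties, and the reward can change the preferred ranking.

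Take $n=3$. Let $S=\{1\}$ with probability $0.38$ and $S=\{2,3\}$ with probability $0.62$.

Table 1: Expected AP in the example

| position of document 1 | AP |
|---|---|
| 1 | 0.7417 |
| 2 | 0.7067 |
| 3 | 0.7467 |

Document 1 should be last. But putting it first and tying the others gives $F_\beta(1,2.5,2.5)=0.752$.

**Proposition 2.** *In this example, no limit ranking of ApproxAP is optimal, for any $\alpha>0$ and $\beta\ge10$. No limit ranking of Smooth-AP is optimal, for any $\alpha>0$.*

### 4.2 The Constant

For $\lambda>1$ let

$$I(\lambda)=1-\frac{\ln\lambda}{\lambda-1},\qquad \rho(\lambda)=\frac{\lambda+1}{\lambda-1}\,I(\lambda).$$

The derivative $\rho'$ has the sign of $\chi(\lambda)=\ln\lambda-\frac{3\lambda^2-2\lambda-1}{\lambda(\lambda+3)}$. We have $\chi(1)=0$, $\chi'(\lambda)=\frac{(\lambda-1)^2(\lambda-3)}{\lambda^2(\lambda+3)^2}$ and $\chi(4)<0<\chi(5)$. Hence $\rho$ has a unique minimizer $\lambda^*\in(4,5)$. Numerically, $\lambda^*\approx4.477$ and $\rho^*=\rho(\lambda^*)\approx0.8961$.

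### 4.3 The General Construction

Fix $\beta_0>0$. The parameters, in the order in which they will be chosen, are an integer $K\ge4$, a large multiple $N$ of $K$, a number of blocks $L$, and a small $\delta\in(0,1]$. Put $\eta=1/K$.

Let $a_1=N$, let $a_{j+1}$ be the least multiple of $K$ that is at least $\lambda^*a_j$, and let $n=a_{L+1}$. The documents form a prefix $B_0=\{1,\dots,N\}$ and blocks $B_j=\{a_j+1,\dots,a_{j+1}\}$ for $1\le j\le L$. Write

$$\ell_j=|B_j|,\quad A_j=a_j+\tfrac12,\quad \lambda_j=\frac{A_{j+1}}{A_j},\quad m_j=\frac{A_j+A_{j+1}}2,\quad b_j=\frac{m_j}{A_j}.$$

As $N\to\infty$, $\lambda_j\to\lambda^*$ uniformly in $j$. We take $N$ large enough that $\lambda_j\in[4,5]$. Then $b_j\le3$ and $3\le\ell_j/A_j\le4$.

Arrange each block as an array with $K$ columns and $k_j=\ell_j/K$ rows. The relevant set is drawn with probability proportional to the following weights.

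- Each singleton in $B_0$ has weight $w_0=11+4/\beta_0$.
- Each block $B_j$ has weight $(1+\eta)\ell_j/A_j$.
- Each column of $B_j$ has weight $2\mu_jk_j/(k_j+1)$, where $\mu_j=b_j-\frac{(1+\eta)(\ell_j+1)}{2A_j}\in[1-3\eta,1]$.
- Each singleton $\{x\}$ in row $i$ of a block has weight $\delta\gamma_x$, where $\gamma_x=1/i$.

Normalization affects neither maximizers nor ratios, so we work with the weights directly. For distinct $x,y\in B_j$ they give

$$D_x=b_j+\delta\gamma_x,\qquad \Gamma_{xy}\ge\frac{1+\eta}{2A_j}. \tag{7}$$

All other off-diagonal entries of $\Gamma$ vanish.

A good ranking lists each block column by column. The surrogate earns slightly more by nearly tying the whole block, and the small singleton weights then order it row by row. The main difficulty is to show that no other point of $P_n$ does better.

## 5 Theoretical Analysis

### 5.1 ApproxAP

The first theorem bounds what tuning can achieve.

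**Theorem 3.** *For every $\varepsilon>0$ and $\beta_0>0$ there are a number of documents $n$ and a distribution of $S$ such that, for all $\alpha>0$ and all $\beta\ge\beta_0$, every limit ranking $\pi$ of ApproxAP satisfies*

$$\mathrm{AP}(\pi)\le(\rho^*+\varepsilon)\,\mathrm{AP}^*.$$

One distribution serves for all these parameters. Selecting $(\alpha,\beta)$ from a fixed finite grid by validation, as in [6], therefore does not avoid the loss.

The second theorem shows that the construction is extremal as $\beta$ grows.

**Theorem 4.** *There is an absolute constant $C$ such that, for every $n$, every distribution of $S$, every $\alpha>0$ and every $\beta\ge1$, every limit ranking $\pi$ of ApproxAP satisfies*

$$\mathrm{AP}(\pi)\ge(\rho^*-C\beta^{-1/6})\,\mathrm{AP}^*.$$

**Corollary 5.** *Let $\kappa(\beta)$ be the infimum of $\mathrm{AP}(\pi)/\mathrm{AP}^*$ over all $n$, all distributions and all limit rankings of ApproxAP. Then*

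$$\sup_{\beta>0}\kappa(\beta)=\lim_{\beta\to\infty}\kappa(\beta)=\rho^*.$$

### 5.2 ApproxNDCG

For any distribution of graded judgments, put $\mathrm{NDCG}(u)=\sum_x\mathbb E[w_x]/\log_2(1+u_x)$. Let $\mathrm{NDCG}^*$ be its maximum over rankings.

**Theorem 6.** *For every $\alpha>0$, $\sup_s\mathrm{NDCG}(\hat\pi)=\mathrm{NDCG}^*$. For every $s$, and every ranking $\pi$ that sorts $s$ in descending order,*

$$\mathrm{NDCG}^*-\mathrm{NDCG}(\pi)\le2\big(\mathrm{NDCG}^*-\mathrm{NDCG}(\hat\pi)\big).$$

*No constant smaller than 2 is valid for all $n$.*

In particular, ApproxNDCG is consistent.

### 5.3 Remarks

- Theorem 3 does not contradict Theorem 7 of [6], whose convergence conclusion assumes a uniformly vanishing approximation error. It shows that for AP this assumption cannot be dropped.
- Theorems 3 and 4 use only the properties of $\hat\pi$ stated in Lemma 1, together with continuity. They remain true if (2) is replaced by any map with these properties, such as the soft rank obtained by Euclidean projection onto $P_n$ [2].
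- Theorem 3 uses correlated judgments and long lists, and the loss is relative to $\mathrm{AP}^*$. Theorem 4 does not cover restricted function classes or local maxima.

## 6 Conclusions and Future Work

We have determined how far the justification of position approximation extends when scores are unrestricted and maximization is global. For NDCG, no accuracy condition is needed. For AP, the best guarantee approachable by tuning is exactly $\rho^*$, a loss of about 10.4%.

Some questions remain open.

- What is $\kappa(\beta)$ for a given finite $\beta$? We have not optimized the exponent $1/6$.
- What is the worst-case ratio of Smooth-AP? Proposition 2 shows only that it is below 1.

## A Gradient and First-Order Condition

Let $g_x=-\partial F_\beta/\partial u_x$ and $e_x=u_x^2g_x$. Thus $e_x$ is the derivative of $F_\beta$ with respect to $1/u_x$. Differentiating (5) and using $u_x/u_y=1+t_{xy}/(\beta u_y)$ gives

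$$e_x=2\sum_y\Gamma_{xy}\Big(h(t_{xy})+\frac{t_{xy}^2\,\sigma'(t_{xy})}{\beta u_y}\Big),\qquad h(t)=\sigma(t)+t\sigma'(t). \tag{8}$$

We use the following elementary facts:

- $h(t)+h(-t)=1$, and $h(t)\le\frac12$ for $t\le0$.
- $h(t)=\frac12+\frac t2+O(t^3)$ near zero.
- $|h|\le\frac54$, $|t|\sigma'(t)\le\frac14$ and $t^2\sigma'(t)\le\frac12$.
- $\sigma'(t)$ and $h(t)-\mathbf 1\{t>0\}$ decay exponentially in $|t|$.

**Lemma 7.** *Let $u$ maximize $F_\beta$ on $P_n$. Then $u$ is a convex combination of rankings that list the documents in nonincreasing order of $g$. In particular, $g_x>g_y$ implies $u_y\ge u_x+1$.*

*Proof.* By first-order optimality, $u$ minimizes $\langle g,\cdot\rangle$ on $P_n$. It is therefore a convex combination of minimizing rankings. By the rearrangement inequality, these are the rankings described. □

## B Proofs

### B.1 Proof of Lemma 1

Since $\sigma(t)+\sigma(-t)=1$, the vector $\hat\pi$ satisfies (4). The order property follows from $\hat\pi(x)=\frac12+\sum_{y\in\mathcal X}\sigma(\alpha(s_y-s_x))$.

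For $u$ in the relative interior of $P_n$, consider

$$\Psi(s)=\frac1\alpha\sum_{x<y}\ln(e^{-\alpha s_x}+e^{-\alpha s_y})+\sum_x(u_x-1)s_x .$$

This function is unchanged when a constant is added to all scores. Keeping only the larger exponential in each term gives $\Psi(s)\ge\max_{v\in P_n}\langle u-v,s\rangle$. So $\Psi$ is coercive on $\{\sum_xs_x=0\}$ and has a minimizer. There, $0=\nabla\Psi=u-\hat\pi$, which proves density.

The supremum of the surrogate is thus $\max_{P_n}F_\beta$. For the last claim, take a limit point of the vectors $\hat\pi$ along the sequence that defines $\pi$. □

### B.2 Proof of Proposition 2

Both surrogates approach $0.752$ when $s_2=s_3$ and $s_1\to\infty$. It suffices to bound them away from this value when document 1 is last.

For ApproxAP, assume by symmetry that $u_2\le u_3\le u_1$. On this part of $P_3$, the function $F_\infty=0.38/u_1+0.31/u_2+0.62/u_3$ is convex. The vertices are $(3,1,2)$, $(3,1.5,1.5)$, $(2.5,1,2.5)$ and $(2,2,2)$, and $F_\infty\le0.7467$ at each. Since $u_2u_3\ge2$, (6) gives $F_\beta\le0.7467+0.0434/\beta<0.7511$.

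For Smooth-AP, put $p_y=\sigma(\alpha(s_1-s_y))\le\frac12$ for $y=2,3$, and $p=p_2+p_3\le1$. Its value is

$$\frac{0.38}{3-p}+0.62-0.31\Big(\frac{p_2}{\hat\pi(2)}+\frac{p_3}{\hat\pi(3)}\Big)\le\frac{0.38}3+\frac{0.38p}6+0.62-\frac{0.31p}3\le0.7467.\qquad\square$$

### B.3 Proof of Theorem 3

We use the construction of Section 4.3. Let $Q$ be the convex hull of the assignments of positions $N+1,\dots,n$ to documents $N+1,\dots,n$. It is a translate of $P_{n-N}$. Let $u^*\in Q$ equal $m_j$ on $B_j$, and put $V^*=\sum_j\ell_j/A_j$.

Write $\omega_{xy}(u)=|1/u_x-1/u_y|$. We first study an idealized objective,

$$\Phi(u)=\sum_{j=1}^L\Phi_j(u),\qquad\Phi_j(u)=b_j\sum_{x\in B_j}\frac1{u_x}-\frac1{2A_j}\sum_{x<y\in B_j}\omega_{xy}(u).$$

**Lemma 8.** *The maximum of $\Phi$ on $Q$ is $V^*$. The only maximizer that is constant on every block is $u^*$.*

*Proof.* By symmetry within blocks, we may restrict to the polytope $Q'\subseteq Q$ on which $u$ is nondecreasing along each block. There

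$$\Phi(u)=\sum_x\frac{c_x}{u_x},\qquad c_x=\frac x{A_j}\quad(x\in B_j),$$

which is strictly convex. Let $u$ be a maximizer, and call its level sets *classes*.

*Step 1: each class lies in one block and sits at the mean of its positions.* For a sorted vector, the slack in the prefix constraints (4) is concave along each class. So these constraints need to be checked only at class boundaries.

If a boundary had positive slack, the two adjacent classes could be moved slightly together or apart, keeping their total fixed. Then $u$ would be a midpoint of two points of $Q'$, contrary to strict convexity. Thus each class sits at the mean of the consecutive positions it occupies.

If a class met both $B_j$ and another block, its part in $B_j$ could be placed directly before or directly after the rest, with each part tied. Again $u$ would be the midpoint of the two results.

*Step 2: an exchange.* Suppose $B_j$ is the first block that does not occupy positions $a_j+1,\dots,a_{j+1}$. Move its classes ahead of all documents of later blocks, keeping the order otherwise, and call the result $u'$. We show that $\Phi(u')>\Phi(u)$. Write $A=A_j$ and $\lambda=\lambda_j$.

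Number the documents of later blocks $1,2,\dots$ in order of appearance, breaking ties by index. For such a document $y$, let $A\nu_y+\frac12$ be the mean of these numbers over its class. The classes then correspond to consecutive intervals starting at 0, where a class $C$ has length $|C|/A$ and midpoint $\nu_y$. We have

$$u_y\ge A(1+\nu_y),\qquad u'_y=A(\lambda+\nu_y).$$

For $x\in B_j$, let $Az_x$ be the number of documents of later blocks ahead of $x$. Then $u_x=u'_x+Az_x\le A(\lambda+z_x)$, and the mean of $c_x$ over a class is $u'_x/A$. So the terms of $B_j$ increase by

$$\sum_{x\in B_j}\frac{z_x}{u_x}\ge\frac1A\sum_{x\in B_j}\frac{z_x}{\lambda+z_x}. \tag{9}$$

The difference $u'_y-u_y$ counts the documents of $B_j$ behind $y$. So the other terms decrease by

$$\sum_{x\in B_j}\ \sum_{y:\nu_y<z_x}\frac{c_y}{u_yu'_y}\le\frac1A\sum_{x\in B_j}\Lambda(z_x), \tag{10}$$

where

$$\Lambda(z)=\frac1A\sum_{y:\nu_y<z}c_y\,\varphi(\nu_y),\qquad\varphi(\nu)=\frac1{(1+\nu)(\lambda+\nu)} .$$

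Some $z_x$ is positive. It therefore suffices to prove that $\Lambda(z)<z/(\lambda+z)$ at every interval endpoint $z>0$.

*Step 3: the bound on $\Lambda$.* We use two facts.

(i) The mean of $c_y$ over a class is at most $(\lambda+\nu_y)/\lambda$. Indeed, the $k$-th document of a later block $B_i$ has $c_y=1+(k-\frac12)/A_i$, its number is at least $k$, and $A_i\ge\lambda A$.

(ii) The mean of $c_y$ over any initial segment of the numbering is at most 3. Indeed, the segment meets each $B_i$ in an initial part, whose mean is at most $b_i$.

Put $\nu_0=4\lambda$. For $0<z\le\nu_0$, fact (i) and the midpoint inequality for convex functions give the first inequality in

$$\Lambda(z)\le\frac{\ln(1+z)}\lambda<\frac z{\lambda+z}. \tag{11}$$

The second inequality holds for all real $z\in(0,\nu_0]$. The difference of its two sides vanishes at 0, its derivative has the sign of $\lambda^2-2\lambda-z$, and at $\nu_0$ it is at least $\frac45-\frac{\ln21}4>0$.

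For $z>\nu_0$, split $\varphi=(\varphi-\varphi(\nu_0))_++\min(\varphi,\varphi(\nu_0))$. Apply (i) to the first part. Apply (ii), with summation by parts, to the second part, which is nonnegative and nonincreasing. This gives $\Lambda(z)\le\frac1A\sum_{\nu_y<z}f(\nu_y)$, where

$$f(\nu)=\begin{cases}\dfrac1{\lambda(1+\nu)}+\varphi(\nu_0)\Big(2-\dfrac\nu\lambda\Big),&\nu\le\nu_0,\\[2mm]3\varphi(\nu),&\nu\ge\nu_0.\end{cases}$$

The function $f$ is continuous and both pieces are convex. Its left and right derivatives at $\nu_0$ are $5\varphi'(\nu_0)<3\varphi'(\nu_0)$, so $f$ is convex. Moreover, $3\varphi(\nu)\le\lambda/(\lambda+\nu)^2$ for $\nu\ge\nu_0$, because $(\lambda-3)\nu\ge2\lambda$. Using the second inequality of (11) at $\nu_0$,

$$\Lambda(z)\le\int_0^zf=\frac{\ln(1+\nu_0)}\lambda+3\int_{\nu_0}^z\varphi<\frac{\nu_0}{\lambda+\nu_0}+\int_{\nu_0}^z\frac{\lambda\,d\nu}{(\lambda+\nu)^2}=\frac z{\lambda+z}.$$

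Hence (9) exceeds (10), a contradiction.

Every block therefore occupies its own positions. A class $C\subseteq B_j$ then contributes $|C|/A_j$ to $\Phi$, and both claims follow. □

Next we pass to finite $\beta$. Let $G_\beta$ be the part of $F_\beta$ that comes from the block and column weights, so that $G_\beta(u^*)=V^*$. Put

$$\Pi_j(u)=\sum_{x<y\in B_j}T_\beta(|u_x-u_y|)\,\omega_{xy}(u).$$

**Lemma 9.** *Let $N$ be large enough in terms of $K$ and $\beta_0$. Then for all $L$, all $\beta\ge\beta_0$ and all $u\in Q$,*

$$G_\beta(u)\le V^*-\sum_j\frac\eta{4A_j}\Pi_j(u), \tag{12}$$

*and $u^*$ is the unique maximizer of $G_\beta$ on $Q$.*

*Proof.* Choose $\xi\in(0,1)$ with $(1+\xi)^2\le1+\eta/4$, and choose $r$ with $T_{\beta_0}(r)\ge1/(1+\xi)$. Put $R=4r/\xi$ and require $160R/N\le\eta/4$.

Fix a block and drop its index. Distances between documents refer to their coordinates in $u$. Call a document of the block *crowded* if more than $\ell/2$ documents of the block lie within distance $R$ of it. Let $C$ consist of the documents of the block within distance $R$ of a crowded one.

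Two crowded documents are within $2R$ of each other. So $C$ is either empty, or has diameter at most $4R$ and size greater than $\ell/2$. Replace the coordinates in $C$ by their mean $\bar u$. Doing this in every block gives a point $u'\in Q$.

By concavity of $T_{\beta_0}$, we have $\Delta\le8R\,T_\beta(\Delta)$ for $0\le\Delta\le4R$. The sum of reciprocals in the block therefore decreases by

$$J=\sum_{x\in C}\frac1{u_x}-\frac{|C|}{\bar u}=\frac1{|C|\bar u}\sum_{x<y\in C}|u_x-u_y|\,\omega_{xy}(u)\le\frac{16R}{\ell N}\Pi ,$$

with $J=0$ if $C$ is empty. For $x\notin C$, the triangle inequality gives $\sum_{y\in C}\omega_{xy}(u')\le\sum_{y\in C}\omega_{xy}(u)+J$. Hence, within the block,

$$\sum_{x<y}\omega_{xy}(u')\le\ell J+\sum_{\substack{x<y\\ \{x,y\}\not\subseteq C}}\omega_{xy}(u). \tag{13}$$

Call a pair *close* if its distance is at most $r$, and *far* otherwise. The sum of $\omega_{xy}(u)$ over all far pairs is at most $(1+\xi)\Pi$. A close pair that is not contained in $C$ has two uncrowded ends. For an uncrowded $x$, since $u_x\ge N\ge3R$,

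$$\sum_{y\text{ close}}\omega_{xy}(u)\le\frac{\ell r}{u_x(u_x-r)}\le\xi\cdot\frac\ell2\cdot\frac R{u_x(u_x+R)}\le\xi\sum_{y\text{ far}}\omega_{xy}(u).$$

Summing over uncrowded $x$ shows that the last sum in (13) is at most $(1+\xi)^2\Pi$. Since $b+\ell/(2A)\le5$ and $\ell\ge A$,

$$\Phi_j(u')\ge b\sum_{x\in B_j}\frac1{u_x}-5J-\frac{(1+\xi)^2}{2A}\Pi\ \ge\ b\sum_{x\in B_j}\frac1{u_x}-\frac{1+\eta/2}{2A}\Pi .$$

By (5) and (7), the block contributes at most $b\sum_{x\in B_j}1/u_x-\frac{1+\eta}{2A}\Pi$ to $G_\beta(u)$. Summing over blocks and using $\Phi(u')\le V^*$ proves (12).

A maximizer must have every $\Pi_j=0$, so it is constant on every block. At such points $G_\beta=\Phi$, and Lemma 8 gives uniqueness. □

**Lemma 10.** *Fix $K$, $L$ and $N\ge2/\beta_0$ such that Lemma 9 applies. For all small enough $\delta$, the following holds for all $\beta\ge\beta_0$. Every maximizer $u$ of $F_\beta$ on $P_n$ puts $B_0,B_1,\dots,B_L$ in strictly increasing order, and the rows of each block in strictly increasing order.*

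*Proof.* Constants in this proof may depend on $K,N,L,\beta_0$, but not on $\beta$ or $\delta$.

*The prefix.* For $x\in B_0$ we have $e_x=w_0$. For $y\notin B_0$ we have $D_y\le4$, so (8) gives $|e_y|\le10+4/\beta_0<w_0$ throughout $[1,\infty)^n$. If $u_y<u_x$, exchanging the two coordinates would increase $F_\beta$. Hence $u_x\le u_y$, and so $g_x>g_y$.

By Lemma 7, $B_0$ occupies the first $N$ positions. The remaining coordinates, which we still call $u$, maximize $G_\beta(u)+\delta\sum_x\gamma_x/u_x$ on $Q$.

*The blocks.* Comparison with $u^*$ gives $G_{\beta_0}(u)\ge G_\beta(u)\ge V^*-O(\delta)$. By Lemma 9 and compactness, $u\to u^*$ as $\delta\to0$, uniformly in $\beta$. For small $\delta$, Lemma 7 then shows that $g$ has a constant value $g^{(j)}$ on $B_j$.

Sum (8) over $B_j$, using $h(t)+h(-t)=1$ and $t_{xy}^2\sigma'(t_{xy})/\beta\le|u_x-u_y|$. This gives $\sum_{x\in B_j}e_x\to\ell_jb_j$, so $g^{(j)}\to b_j/m_j^2=1/(A_jm_j)$, uniformly in $\beta$. These limits decrease strictly in $j$. By Lemma 7, for small $\delta$ the blocks are in order and $u$ has mean $m_j$ on $B_j$.

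*The rows.* Let $\Delta$ be the largest difference between two coordinates in the same block. Then $|u_x-u^*_x|\le\Delta$ for all $x$. By (12) and maximality, for some constant $c>0$,

$$c\,T_\beta(\Delta)\,\Delta\le V^*-G_\beta(u)\le\delta\sum_x\gamma_x\Big(\frac1{u_x}-\frac1{u^*_x}\Big)=O(\delta\Delta).$$

Hence $\beta\Delta=O(\delta)$.

On $B_j$ put $v_x=\beta(u_x-m_j)$, so that $v_x=O(\delta)$ and $\sum_xv_x=0$. Let $M$ be the graph Laplacian given by $(Mv)_x=\sum_y\Gamma_{xy}(v_x-v_y)$. Expanding both sides of $e_x=g^{(j)}u_x^2$ gives

$$b_j+\delta\gamma_x+(Mv)_x+O(\delta^2)=g^{(j)}m_j^2\Big(1+\frac{2v_x}{\beta m_j}+O(\delta^2)\Big).$$

Thus $g^{(j)}m_j^2=b_j+O(\delta)$. Let $\bar\gamma$ be the mean of $\gamma$ on the block. Subtracting block means yields

$$Mv-\frac2{\beta A_j}v=-\delta(\gamma-\bar\gamma)+O(\delta^2).$$

By (7), the eigenvalues of $M$ on zero-sum vectors are at least $\ell_j/(2A_j)\ge\frac32$, while $2/(\beta A_j)\le1$. The vector $\gamma-\bar\gamma$ sums to zero on every column, so it is an eigenvector of $M$, with some eigenvalue $\theta_j\ge\frac32$. Therefore

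$$v=-\frac{\delta(\gamma-\bar\gamma)}{\theta_j-2/(\beta A_j)}+O(\delta^2).$$

Since $\gamma$ decreases strictly from row to row, the claim follows. □

*Proof of Theorem 3.* By Lemmas 1 and 10, every limit ranking $\pi$ lists the prefix first and then the blocks in order, each row by row. Write $\lambda=\lambda^*$ and $I=I(\lambda^*)$. Below, $o(1)$ refers to $N\to\infty$ with $K$ fixed, and is uniform in $j$.

In any internal order, the relevant set $B_j$ has average precision

$$\frac1{\ell_j}\sum_{i=1}^{\ell_j}\frac i{a_j+i}=I+o(1).$$

With its weight, it contributes $(\lambda-1)I+O(\eta)+o(1)$.

In a row order, the $i$-th document of a column lies within $K$ of position $a_j+iK$. Each column thus has average precision $(I+o(1))/K$ and weight at most 2. The block and its columns together contribute at most

$$(\lambda+1)I+O(\eta)+o(1)=\rho^*(\lambda-1)+O(\eta)+o(1).$$

In the column order, column $c$ contributes at least $\mu_jk_j/(a_j+ck_j)$. These terms sum to $\ln\lambda+O(\eta)+o(1)$. Since $(\lambda-1)I+\ln\lambda=\lambda-1$, the block and its columns contribute at least $\lambda-1-O(\eta)-o(1)$.

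The singletons contribute at most $w_0N+\delta n$ under any ranking. Hence

$$\frac{\mathrm{AP}(\pi)}{\mathrm{AP}^*}\le\frac{w_0N+\delta n+L\big(\rho^*(\lambda-1)+O(\eta)+o(1)\big)}{L\big(\lambda-1-O(\eta)-o(1)\big)} .$$

Choose $K$, then $N$, then $L$ large, and finally $\delta$ small. □

### B.4 Proof of Theorem 4

Take the maximizer $u$ given by Lemma 1. Rename the documents so that $\pi(x)=x$ and $u_1\le\dots\le u_n$. Put $\varepsilon=\beta^{-1/3}$ and $V=F_\infty(u)$. All constants in this proof are absolute. We may assume that $\varepsilon$ is small, since otherwise the theorem holds with a large $C$. By (6) and maximality,

$$V\ge(1-O(\varepsilon))F_\beta(u)\ge(1-O(\varepsilon))\,\mathrm{AP}^*. \tag{14}$$

*Step 1: clusters.* Cut the real line by a grid of mesh $\varepsilon$ with a uniformly random shift. The documents whose coordinates lie in one cell form a *cluster*. For a cluster $Z$, let $u_Z$ be the mean of its coordinates, and write $y<Z$ if $y$ is in an earlier cluster. For $x\in Z$ define

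$$d_x=\sum_{y\in Z}\Gamma_{xy}+2\sum_{y<Z}\Gamma_{xy},\qquad\tilde e_x=2\sum_{y\in Z}\Gamma_{xy}h(t_{xy})+2\sum_{y<Z}\Gamma_{xy}.$$

Put $q_Z=\sum_{x\in Z}d_x$ and $E_Z=\sum_{x\in Z}|e_x-\tilde e_x|$. From the definition of $F_\infty$,

$$\sum_Z\frac{q_Z}{u_Z}=(1+O(\varepsilon))V. \tag{15}$$

The properties of $h$ give, for every initial segment $Y$ of $Z$,

$$\sum_{x\in Y}\tilde e_x\le\sum_{x\in Y}d_x,\qquad\text{with equality for }Y=Z. \tag{16}$$

The grid separates $x$ and $y$ with probability at most $|u_x-u_y|/\varepsilon=\varepsilon^2|t_{xy}|$. Also, $1/\beta\le\varepsilon^2$ and $1/u_x\le(1+|t_{xy}|)/\max(u_x,u_y)$. So (8) implies

$$\mathbb E\sum_x\frac{|e_x-\tilde e_x|}{u_x}\le2\varepsilon^2V\sup_t\,(1+|t|)\Big(t^2\sigma'(t)+|t|\,\big|h(t)-\mathbf 1\{t>0\}\big|\Big).$$

The supremum is finite, so we can fix a shift with $\sum_ZE_Z/u_Z=O(\varepsilon^2)V$. Call $Z$ *good* if $E_Z<\varepsilon q_Z$. Then

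$$\sum_{Z\text{ not good}}\frac{q_Z}{u_Z}=O(\varepsilon)V. \tag{17}$$

*Step 2: the first-order condition.* By Lemma 7, $g_x$ is nonincreasing in $x$ and has a constant value $g_Z$ on each cluster. Put $p_Z=|Z|g_Zu_Z^2$. If $Y\subseteq Z$ has size $\tau|Z|$, then $\sum_{x\in Y}e_x=(\tau+O(\varepsilon))p_Z$. Taking $Y=Z$ and using (16) gives

$$|p_Z-q_Z|=O(\varepsilon q_Z+E_Z). \tag{18}$$

For an initial segment $Y$ of a good cluster, (16) and (18) now yield

$$\sum_{x\in Y}d_x\ge(\tau-O(\varepsilon))\,q_Z. \tag{19}$$

*Step 3: the value of a good cluster.* Let $Z=\{a+1,\dots,a+\ell\}$ be good. Its mean position is $m_Z=a+(\ell+1)/2$; we use this notation for all clusters.

Restrict $\Gamma$ to $Z$ and add $2\sum_{y<Z}\Gamma_{xy}$ to the diagonal entry of each $x$. The resulting matrix $\Gamma^Z$ is positive semidefinite and has row sums $d_x$. Let $Y_i$ consist of the first $i$ documents of $Z$, and put $H_i=\mathbf 1_{Y_i}^\top\Gamma^Z\mathbf 1_{Y_i}$ and $\tau_i=i/\ell$. By the Cauchy–Schwarz inequality for $\Gamma^Z$, and by (19),

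$$H_i\ge\frac1{q_Z}\Big(\sum_{x\in Y_i}d_x\Big)^2\ge(\tau_i-O(\varepsilon))_+^2\,q_Z\ge\big(\tau_i^2-O(\sqrt\varepsilon)\,\tau_i^{3/2}\big)q_Z. \tag{20}$$

The terms of $\mathrm{AP}(\pi)=\sum_{x,y}\Gamma_{xy}/\max(x,y)$ with $\max(x,y)\in Z$ sum to

$$\sum_{i=1}^\ell\frac{H_i-H_{i-1}}{a+i}=\sum_{i<\ell}\frac{H_i}{(a+i)(a+i+1)}+\frac{H_\ell}{a+\ell}.$$

The coefficients on the right are positive, so we may substitute (20). Since $a+i\ge\tau_i(a+\ell)$,

$$\sum_{i<\ell}\frac{\tau_i^{3/2}}{(a+i)^2}+\frac1{a+\ell}\le\frac3{a+\ell}\le\frac3{m_Z}.$$

For the main term, put $A=a+\frac12$. The midpoint inequality for concave functions gives

$$\sum_{i=1}^\ell\frac{\tau_i^2-\tau_{i-1}^2}{a+i}=\frac1{\ell^2}\sum_{i=1}^\ell\frac{2i-1}{a+i}\ge\frac1{\ell^2}\int_0^\ell\frac{2z\,dz}{A+z}=\frac{\rho(1+\ell/A)}{m_Z}\ge\frac{\rho^*}{m_Z}.$$

All other terms of $\mathrm{AP}(\pi)$ are nonnegative, so

$$\mathrm{AP}(\pi)\ge(\rho^*-O(\sqrt\varepsilon))\sum_{Z\text{ good}}\frac{q_Z}{m_Z}. \tag{21}$$

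*Step 4: from true to approximate positions.* By (4), $u_k\ge(k+1)/2$ for every $k$. Hence $0\le2u_Z-m_Z\le2u_Z$. Using $1/m_Z\ge(2u_Z-m_Z)/u_Z^2$, and then (15), (17) and (18),

$$\sum_{Z\text{ good}}\frac{q_Z}{m_Z}\ge\sum_{\text{all }Z}p_Z\frac{2u_Z-m_Z}{u_Z^2}-O(\varepsilon)V=2\langle g,u\rangle-\langle g,\pi\rangle-O(\varepsilon)V.$$

Because $g$ is nonincreasing, $\pi$ minimizes $\langle g,\cdot\rangle$ on $P_n$, so $\langle g,\pi\rangle\le\langle g,u\rangle$. Moreover, $\langle g,u\rangle=\sum_Zp_Z/u_Z=(1+O(\varepsilon))V$. The sum in (21) is therefore at least $(1-O(\varepsilon))V$. Together with (14) and $\sqrt\varepsilon=\beta^{-1/6}$, this proves the theorem. □

### B.5 Proof of Theorem 6

The function $\psi(\Delta)=2\sigma(-\alpha\Delta)$ is convex on $[0,\infty)$ and decreases from 1 to 0. Integration by parts gives Pólya's representation

$$\psi(\Delta)=\int_0^\infty\Big(1-\frac\Delta z\Big)_+z\,\psi''(z)\,dz,$$

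in which $z\psi''(z)$ is a probability density.

As in random binning [8], draw $z$ from this density and cut the score axis by a uniformly shifted grid of mesh $z$. Two scores at distance $\Delta$ share a cell with probability $\psi(\Delta)$. Let $\pi'$ be obtained by reversing $\pi$ inside every cell.

Choose $\pi$ or $\pi'$ by a fair coin. In the chosen ranking, $y$ precedes $x$ with probability $\sigma(\alpha(s_y-s_x))$. Hence $\hat\pi=\frac12(\pi+\mathbb E\pi')$. Since $\mathrm{NDCG}(u)$ is convex,

$$\mathrm{NDCG}(\hat\pi)\le\tfrac12\mathrm{NDCG}(\pi)+\tfrac12\mathbb E\,\mathrm{NDCG}(\pi')\le\tfrac12\mathrm{NDCG}(\pi)+\tfrac12\mathrm{NDCG}^*.$$

This is the stated inequality. It also shows that the supremum is at most $\mathrm{NDCG}^*$. Scaling up scores that induce an optimal ranking approaches this value.

For sharpness, take $n-1$ equally relevant documents and one irrelevant document. Put $n-2$ relevant documents first, with score gaps tending to infinity. Give the last two documents nearly equal scores, in the wrong order. With $d(t)=1/\log_2(1+t)$, the ratio of true regret to surrogate regret tends to

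$$\frac{d(n-1)-d(n)}{d(n-1)-d(n-\frac12)},$$

and this tends to 2 as $n\to\infty$. □
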